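# The complexity of super-replicating cliquets and variance swaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given finitely many call prices, Kahalé calculated the super-replicating price of a forward start option by semi-definite programming and its sub-replicating price by linear programming, without discretizing the stock price. We ask what remains of this when the number of time-steps is part of the input. We consider one stock with values in a fixed compact interval and strictly consistent call prices. For a sum of at-the-money forward start calls, and for an at-the-money cliquet call, the sub-replicating price is the value of a linear program of polynomial size. In contrast, calculating the super-replicating price within a precision $\epsilon$ given in binary is PSPACE-complete under Turing reductions. For the discretely monitored variance swap, both prices are PSPACE-complete in this sense. In the four hard cases we also show, without any complexity assumption, that the set of hedging portfolios has no semi-definite representation of polynomial size. All six prices can be approximated in time polynomial in the input size and in $1/\epsilon$.

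**Keywords:** Robust replication, cliquet, variance swap, computational complexity, semi-definite programming.

## 1 Introduction

Model-free bounds measure how much of the price of an exotic derivative is determined by vanilla options. Kahalé (2012) calculates such bounds by a convex program whose separation step is a recursion on concave envelopes. For cliquets and variance swaps the recursion runs on a grid of stock prices. For a single forward start option he removes the grid: the upper bound is then given by a semi-definite program and the lower bound by a linear program. This suggests three questions:

1. Can the grid be removed for a sum of forward start options, or for a variance swap?
2. Does the difference between the two programs reflect a real difference between super-replication and sub-replication?
3. Does a small semi-definite program exist for any number of time-steps?

When calls of all strikes are quoted, the problem is one of martingale transport (Beiglböck, Henry-Labordère and Penkner 2013). Bounds are known in that setting for forward start straddles (Hobson and Neuberger 2012, Hobson and Klimmek 2015) and for variance swaps (Hobson and Klimmek 2012). With finitely many strikes and two maturities, Bäuerle and Schmithals (2019) show that the upper bound of a directionally convex payoff is attained by laws carried by the strikes. Numerical methods based on discretization are given by Miller (2016), Guo and Obłój (2019) and Engström, Källblad and Karlsson (2024).

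The hardness results we know of use many assets (Bertsimas and Popescu 2002), compound options (Braverman and Pasricha 2014), or control problems whose dynamics are part of the input (Papadimitriou 1985, Dyer and Stougie 2006, Hanasusanto, Kuhn and Wiesemann 2016). The digits of a scalar state have been used to encode hard problems in inventory control (Halman et al. 2009) and in timed games (Fearnley, Ibsen-Jensen and Savani 2020), and we borrow that idea. Those results do not apply here. Our payoff is fixed and involves only consecutive prices of one stock, every martingale is allowed, and the only market data are call prices. On any given grid the problem is a linear program of polynomial size.

This paper answers the three questions for a stock confined to a compact interval. The grid can be removed for the sub-replication of at-the-money ratchets and cliquets (theorem 3.1). Their super-replication, and both bounds for the variance swap, are PSPACE-complete (theorem 4.1). So, unless P = PSPACE, no method for these four bounds runs in time polynomial in the input size and in $\ln(1/\epsilon)$. The semi-definite program has no extension of polynomial size in these cases (theorem 5.1). The main step shows that a short list of calls can force the worst-case martingale to store a long history in the low-order digits of the stock price, and to act on it.

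Section 2 gives the framework and section 3 the positive results. Section 4 proves PSPACE-completeness, section 5 treats semi-definite programs, and section 6 concludes. Two longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 The modelling framework

Interest rates are null, $S_0=1$, and $S_1,\dots,S_m$ range in $D=[1/2,2]$. After scaling, this is the range in the variance swap example of (Kahalé 2012). A risk-neutral probability is a finitely supported martingale law. We consider derivatives

$$\psi=\sum_{i=1}^m H(S_{i-1},S_i),$$

where $H(x,y)$ is $(y-x)^+$ for the *ratchet*, $(y/x-1)^+$ for the *cliquet*, and $\ln^2(y/x)$ for the *variance swap*. We also consider their negatives. In all cases $|\psi|\le 3m$, and $H$ is $8$-Lipschitz in each variable.

The super-hedging cost of a derivative $\Psi$ is $c(\Psi)=\sup_P E_P(\Psi)$, where $P$ ranges over risk-neutral probabilities (Kahalé 2012, theorem 3.1). Let $\phi$ be a vector of $l$ calls with maturities in $\{1,\dots,m\}$, rational strikes in $(1/2,2)$ and price vector $\pi$. Set

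$$V=\{(\beta,\gamma): c(\psi-\beta^T\phi)\le\gamma\},\qquad \pi_{\sup}=\inf_\beta\; c(\psi-\beta^T\phi)+\beta^T\pi .$$

The sub-replicating price $\pi_{\inf}$ is minus the super-replicating price of $-\psi$.

Let $\Pi$ be the set of vectors $E_P(\phi)$. The prices are *strictly consistent*, with margin $\delta>0$, if $\pi\pm\delta e_j\in\Pi$ for all $j$. In that case

$$\pi_{\sup}=\sup\{E_P(\psi):E_P(\phi)=\pi\},$$

because the right-hand side is concave in $\pi$ and has a supergradient at every interior point of $\Pi$.

**Definition 2.1.** *The input of the pricing problem consists of $m$ in unary, the calls, a strictly consistent rational vector $\pi$, a rational margin $\delta$ and a rational $\epsilon>0$. Rationals are written in binary. The output is a rational within $\epsilon$ of $\pi_{\sup}$.*

For a function $g$ on a compact set $Y$, let $\operatorname{cav}_Y g(x)$ be the supremum of $E(g)$ over finitely supported laws on $Y$ with mean $x$. Two-point laws suffice. If $g$ is Lipschitz, so is $\operatorname{cav}_Yg$, with the same constant.

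Let $Y_0=\{1\},Y_1,\dots,Y_m$ be compact sets, each contained in the convex hull of the next. The supremum of $E(\psi+\sum_i f_i(S_i))$ over martingales with $S_i\in Y_i$ equals $c_0(1)$, where

$$c_m=0,\qquad c_{i-1}(x)=\operatorname{cav}_{Y_i}\big(H(x,\cdot)+f_i+c_i\big)(x). \tag{2.1}$$

See (Carassus, Gobet and Temam 2007) and (Kahalé 2012, sections 3.2 and 4.2). We call the $f_i$ *rewards*. A continuous piecewise linear reward is a portfolio of calls plus an affine function, whose expectation is known. Such rewards can enforce the constraints $S_i\in Y_i$ exactly.

**Proposition 2.1.** *Assume $Y_i\subset D$. Let the $f_i$ be $L$-Lipschitz on $D$, with $L\ge8$, and set $\tilde f_i=f_i-\Lambda_i\operatorname{dist}(\cdot,Y_i)$, where $\Lambda_i=5^{m-i+1}L$. Then $c(\psi+\sum_i\tilde f_i(S_i))=c_0(1)$.*

*Proof.* Define $\tilde c_i$ by Eq. 2.1 with $D$ and $\tilde f_i$ in place of $Y_i$ and $f_i$. We show by backward induction that $\tilde c_i=c_i$ on $Y_i$ and that $\tilde c_i$ is $(\Lambda_i/2-2L)$-Lipschitz.

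For $x\in Y_{i-1}$, the function $g=H(x,\cdot)+f_i+\tilde c_i$ is $\Lambda_i/2$-Lipschitz. So $\operatorname{cav}_{Y_i}g$ has a supporting line at $x$ whose slope is at most $\Lambda_i/2$ in absolute value. Comparing any point with its nearest point in $Y_i$ shows that this line dominates $g-\Lambda_i\operatorname{dist}(\cdot,Y_i)$ on $D$. Hence $\tilde c_{i-1}(x)=c_{i-1}(x)$. Finally, $\tilde c_{i-1}$ has Lipschitz constant at most $L+3\Lambda_i/2\le\Lambda_{i-1}/2-2L$. □

### 2.2 Convex programming

A weak membership oracle for a convex body $B$ receives a point and $\epsilon>0$. It asserts either that the point is within $\epsilon$ of $B$, or that the closed $\epsilon$-ball around the point is not contained in $B$.

**Theorem 2.1** (Grötschel, Lovász and Schrijver 1988, section 4.3). *Suppose $B$ contains a known ball, lies in a known ball, and has a weak membership oracle. Then the maximum of a rational linear function on $B$ can be calculated within $\epsilon$ in oracle time polynomial in the input size and in $\ln(1/\epsilon)$.*

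## 3 Calculation of the replicating prices on a grid

A *grid* is a finite set $\Gamma\subset D$ that contains $1/2$, $1$, $2$ and all strikes. Its *cells* are the intervals between consecutive points. A superscript $\Gamma$ means that the stock is restricted to $\Gamma$.

By linear programming duality, $\pi^\Gamma_{\sup}$ and $\pi^\Gamma_{\inf}$ are the maximum and the minimum of $\sum_{i,x,y} r_i(x,y)H(x,y)$ over nonnegative arrays that satisfy

$$\sum_y r_1(x,y)=1_{x=1},\qquad \sum_y r_{i+1}(x,y)=\sum_z r_i(z,x),\qquad \sum_y r_i(x,y)(y-x)=0, \tag{3.1}$$

and match the call prices. There are $m|\Gamma|^2$ variables. The following error bound is of a familiar kind (compare Guo and Obłój 2019). We need the fact that it is uniform in $\beta$.

**Proposition 3.1.** *If $H$ is $\ell$-Lipschitz in each variable and the cells have length at most $h$, then for every $\beta$,*

$$0\le c(\psi-\beta^T\phi)-c^\Gamma(\psi-\beta^T\phi)\le 2\ell mh.$$

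*Proof.* Write $-\beta^T\phi=\sum f_i(S_i)$ and extend $c_i^\Gamma$ to $D$ by linear interpolation. Then $g=f_i+c_i^\Gamma$ is affine on each cell. Let $x$ lie in the cell $[a,b]$.

Spreading each atom of a law to the ends of its cell preserves the mean and $E(g)$, and changes $E(H(x,\cdot))$ by at most $\ell h$. So $\operatorname{cav}_D(H(x,\cdot)+g)(x)\le\operatorname{cav}_\Gamma(H(x,\cdot)+g)(x)+\ell h$. The last envelope is affine on $[a,b]$, and it is at most $c_{i-1}^\Gamma+\ell h$ at $a$ and at $b$. Each time-step therefore adds at most $2\ell h$ to the error. □

Taking $H=0$ shows that $\Pi=\Pi^\Gamma$, so the linear programs above are feasible. Taking $h=\epsilon/(32m)$ shows that all six prices can be approximated within $\epsilon$ in time polynomial in the input size and in $1/\epsilon$.

The next result extends to any number of time-steps the concavity argument that Kahalé (2012, theorem 6.1) uses for two.

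**Theorem 3.1.** *For the ratchet and the cliquet, $\pi_{\inf}=\pi^\Gamma_{\inf}$ for every grid $\Gamma$. Thus $\pi_{\inf}$ is the value of a rational linear program with at most $m(l+3)^2$ variables.*

*Proof.* Write $H(x,y)=w(x)(y-x)^+$, with $w(x)=1$ or $1/x$. Apply Eq. 2.1 to $-\psi-\beta^T\phi$ with $Y_i=D$. We show by backward induction that $c_i$ is convex on each cell and equals $c_i^\Gamma$ on $\Gamma$.

Let $g=f_i+c_i$. The function $g-H(x,\cdot)$ is convex on each cell of $\Gamma\cup\{x\}$. Hence $c_{i-1}(x)$ is the maximum of $g(x)$ and of the numbers

$$\frac{(z-x)g(y)+(x-y)g(z)-w(x)(x-y)(z-x)}{z-y},\qquad y<x<z,\quad y,z\in\Gamma.$$

For $x\in\Gamma$ this equals $c_{i-1}^\Gamma(x)$. Inside a cell the pairs $(y,z)$ do not depend on $x$, and $w(x)(x-y)(z-x)$ is concave in $x$ for both choices of $w$. Since $c_{i-1}$ is continuous, it is convex on the cell. □

## 4 Complexity of the super-replicating price

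From now on, $\psi$ is one of four derivatives: the ratchet, the cliquet, the variance swap, or minus the variance swap.

**Theorem 4.1.** *For each of the four derivatives, the pricing problem can be solved in polynomial space, and it is PSPACE-hard under polynomial-time Turing reductions. Deciding whether a given rational portfolio belongs to $V$ is PSPACE-hard under many-one reductions.*

We first encode quantified formulas in a game with one real state variable. We then simulate the game with a portfolio of calls.

### 4.1 A game on the real line

For a bounded function $\chi$ and $\kappa>0$, define the Moreau envelope

$$M_\kappa\chi(u)=\sup_{v\in\mathbb R}\ \chi(v)-\kappa(v-u)^2.$$

Fix constants $q\in(0,1)$, $\kappa_0,\kappa_1>0$ and $\rho>1$ in a real quadratic number field $\mathbb F$. Arithmetic and comparisons in $\mathbb F$ take polynomial time.

A *game* consists of shifts $b_1,\dots,b_N$ and a continuous, compactly supported, piecewise linear function $U_N:\mathbb R\to[0,1]$, all with data in $\mathbb F$. Its value is $U_0(0)$, where

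$$U_{j-1}(u)=(1-q)\,M_{\kappa_0\rho^j}U_j(u)+q\,M_{\kappa_1\rho^j}U_j(u+b_j). \tag{4.1}$$

In words, a position starts at $0$. In round $j$ a coin $s\in\{0,1\}$ with mean $q$ is tossed and the position is shifted by $sb_j$. A player then moves it by any amount $\Delta$ at cost $\kappa_s\rho^j\Delta^2$. He finally receives $U_N$ of the position. Moves become more expensive with time, so he loses control of the digits of the position one after another.

Say that $x\in\{0,1\}^n$ *matches* the pattern $\tau\in\{0,1,2\}^n$ if $\tau-x\in\{0,1\}^n$. Thus $\tau_k=0$ requires $x_k=0$, $\tau_k=2$ requires $x_k=1$, and $\tau_k=1$ leaves $x_k$ free. For a list of distinct patterns with weights $\theta_\tau\in[0,1]$, let $W_\theta(x)$ be the total weight of the patterns that $x$ matches.

Declare each index $k$ existential or universal. Let $\operatorname{val}(W_\theta)$ be the value obtained when $x_1,\dots,x_n$ are chosen in this order, by a maximizer at existential indices and by a minimizer at universal ones. Set $q_*=\min(q,1-q)$ and $\omega=q_*^{2n}$.

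**Proposition 4.1.** *Given the quantifiers, the patterns and $\epsilon\in(0,1)$, one can calculate in polynomial time $N=O(n^2+n\ln(1/\epsilon))$ shifts and tent functions $U^\tau$ with disjoint supports and values in $[0,1]$ such that, for all weights $\theta$, the game with $U_N=\sum\theta_\tau U^\tau$ satisfies*

$$\operatorname{val}(W_\theta)-\epsilon\le U_0(0)/\omega\le(1-q_*^n)\max W_\theta+q_*^n\operatorname{val}(W_\theta).$$

*Proof.* See appendix A. □

### 4.2 Simulating the game with calls

**Proposition 4.2.** *For each of the four derivatives there are constants $q,\kappa_0,\kappa_1,\rho$ with the following property. Given a game and $\epsilon>0$, one can calculate in polynomial time calls $\phi$ in a market with $m=2N+1$ time-steps, and rational $\beta$, $\gamma$ and $w>0$, such that*

$$|c(\psi-\beta^T\phi)-\gamma-wU_0(0)|\le w\epsilon.$$

*The number of calls is at most a constant times $N$ plus the number of kinks of $U_N$. If $U_N=\sum\theta_\tau U^\tau$ as in proposition 4.1, then $\phi$ and $w$ can be chosen independent of $\theta$, and $(\beta,\gamma)$ affine in $\theta$.*

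*Proof.* See appendix B. □

The calls confine the stock to a few very short intervals and a few isolated points. The worst-case martingale repeatedly splits into two intervals, which then merge into one. The split is the coin toss. The offset of the stock within its interval is the position in the game, and the optimal next offset depends on the current one through a quadratic cost. We tune the construction so that both branches magnify the offset by the same factor. This magnification makes the cost of moving grow geometrically.

### 4.3 Proof of theorem 4.1

*Polynomial space.* Strict consistency gives $c(\psi-\beta^T\phi)+\beta^T\pi\ge\delta\|\beta\|_\infty-3m$. So the infimum defining $\pi_{\sup}$ can be restricted to $\|\beta\|_\infty\le6m/\delta$. The objective is $2$-Lipschitz for the norm $\|\cdot\|_1$, so we can enumerate $\beta$ on a lattice whose points have polynomial length.

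For each $\beta$ we use proposition 3.1 with a grid formed by the strikes and an exponentially fine uniform mesh. We evaluate Eq. 2.1 by a recursion of depth $m$ that loops over pairs of grid points. Rounding errors add up over the $m$ levels, so polynomially many digits suffice.

*Hardness of $V$.* Deciding a quantified 3-CNF formula is PSPACE-complete (Stockmeyer and Meyer 1973). Let the formula have $n$ variables and $r$ clauses. The indicator of a clause is a sum of at most seven indicators of patterns, so the fraction of satisfied clauses has the form $W_\theta$. Its value is $1$ if the formula is true and at most $1-1/r$ otherwise.

By proposition 4.1, $U_0(0)/\omega$ is at least $1-q_*^n/(4r)$ in the first case and at most $1-q_*^n/r$ in the second. Proposition 4.2 then yields, in polynomial time, a vector $\beta$ and a rational threshold such that $c(\psi-\beta^T\phi)$ exceeds the threshold if the formula is true and is below it otherwise. In both cases the distance to the threshold is at least a known positive rational of polynomial length.

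*Hardness of pricing.* It remains to approximate $c(\psi-\beta^T\phi)$ with an oracle for the pricing problem. Add calls with zero weight so that all maturities have the same strikes, one of which is $1$.

Let $C_i$ interpolate the call prices of maturity $i$ linearly, with $C_i(1/2)=1/2$ and $C_i(2)=0$. Then $\Pi$ is the polytope on which the $C_i$ are convex and $(1-K)^+\le C_1(K)\le\dots\le C_m(K)$ at all strikes (Strassen 1965, Davis and Hobson 2007). If $\mu$ has mean $1$ and charges every grid point, the marginals $(1-i/m)\delta_1+(i/m)\mu$ make all these inequalities strict. So we can find a ball inside $\Pi$, and a margin for any rational interior point, in polynomial time.

Let $B$ be the closure of

$$\{(\pi,t):\pi\in\operatorname{int}\Pi,\ -3m-1\le t\le\pi_{\sup}(\pi)\}.$$

This convex body contains a known ball and lies in a known ball. One call to the pricing oracle decides weak membership when $\pi$ is interior to $\Pi$, and no call is needed otherwise.

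The maximum of $t-\beta^T\pi$ on $B$ is $\sup_PE_P(\psi-\beta^T\phi)$. Indeed, any $P$ acquires interior call prices when it is mixed with an arbitrarily small amount of a model that has them. Theorem 2.1 concludes the proof. □

## 5 Replication via semi-definite programming

A *semi-definite representation of size $s$* of a set expresses it as an affine image of an affine section of the cone of positive semi-definite $s\times s$ matrices. The coefficients may be arbitrary real numbers. For one forward start option on $\mathbb R^+$, the constraints in (Kahalé 2012, section 6) form such a representation of $V$, of size polynomial in $l$.

**Theorem 5.1.** *For each of the four derivatives, there is no polynomial $p$ such that $V$ has a semi-definite representation of size at most $p(m+l)$ for all $m$ and all vectors of $l$ calls.*

*Proof.* Fix an odd $d\ge3$ and let $f(x)=(d/2-\sum x_k)^2-1/4$ on $\{0,1\}^d$. This function is nonnegative with minimum $0$, and its sum-of-squares degree is at least $d+1$ (Grigoriev 2001). The sums of squares of a given degree on the cube form a closed cone, so the same holds for $f+\epsilon_0$ for some $\epsilon_0>0$.

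Consider the matrix with entries $f(x_I)+\epsilon_0$, indexed by the $d$-subsets $I$ of $\{1,\dots,n\}$ and by $x\in\{0,1\}^n$. By (Lee, Raghavendra and Steurer 2015, theorem 1.8), its positive semi-definite rank is at least $C(n/\ln n)^{(d-1)/4}$ for $n\ge2d$, where $C>0$ depends only on $d$.

Take all indices existential, and use the $O(n^2)$ patterns that fix at most two coordinates. A monomial of degree at most two and its complement to $1$ are both sums of indicators of such patterns. So there are constants $C_1$ and $C_2>0$, depending only on $d$, and weights $\theta_I$ with $W_{\theta_I}(x)=(C_1-f(x_I))/C_2$. Let $\epsilon=\epsilon_0/(2C_2)$.

Propositions 4.1 and 4.2 give a market with $m+l=O(n^2)$ in which

$$F(\theta)=\frac{c(\psi-\beta(\theta)^T\phi)-\gamma(\theta)}{w\omega}$$

is within $\epsilon$ of $\max W_\theta$ for all weights $\theta$. If $V$ has a representation of size $s$, then the epigraph of $F$ over the box of weights has one of size $s+O(n^2)$.

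The epigraph contains the points $(\theta_I,C_1/C_2+\epsilon)$ and satisfies the linear inequalities $t+\epsilon-W_\theta(x)\ge0$. The corresponding slacks are $(f(x_I)+\epsilon_0)/C_2$.

We now use the standard factorization argument (Gouveia, Parrilo and Thomas 2013). Restrict the representation to the smallest face of the cone that contains the section. By duality, every valid inequality then reads $\langle A,X\rangle+a\ge0$ with $A\succeq0$ and $a\ge0$. Hence the matrix of slacks has positive semi-definite rank at most $s+O(n^2)$. This gives $s\ge C(n/\ln n)^{(d-1)/4}-O(n^2)$, and $d$ is arbitrary. □

## 6 Conclusion

The difference between the two programs for a forward start option becomes, over many time-steps, a difference between linear programming and PSPACE-completeness. For the variance swap both sides are hard. In the hard cases, a running time polynomial in $1/\epsilon$ is achieved by a grid, and it cannot be improved to one polynomial in $\ln(1/\epsilon)$ unless P = PSPACE.

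Our hard instances have exponentially close strikes and ask for exponentially small errors. They limit exact methods, and say nothing against grids at the accuracy of market quotes. We do not know whether the problem remains hard when the strikes are polynomially separated.

## A Proof of proposition 4.1

*Parameters.* Choose a rational $\zeta\in(0,1]$ with $n\rho\zeta\max(\kappa_0,\kappa_1)\le\omega\epsilon$ and $\ln(1/\zeta)=O(n+\ln(1/\epsilon))$. Let

$$C=\min(\kappa_0,\kappa_1)^{-1/2}/(1-\rho^{-1/2}),$$

and take an integer $G\ge20\max(\rho,C)/\zeta$ of the same order as this bound. For $1\le k\le n+1$, let $t_k$ be the least integer with $\rho^{t_k}\ge\zeta G^{2k}$. Then $1\le t_1<\dots<t_{n+1}$.

Since all $U_j$ take values in $[0,1]$, an optimal move costs at most $1$. So the total length of the optimal moves is at most $C$, and

$$\text{the optimal moves from round } t_{k+1} \text{ on have total length at most } G^{-k}/20. \tag{A.1}$$

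*The game.* For each universal $k$, the shift of round $t_{k+1}$ is $G^{-k}$. Call its coin $s_k$, and put $s_k=0$ for existential $k$. All other shifts up to round $t_{n+1}$ are zero. Let $u^*$ be the position at the end of that round.

There are $2n$ further rounds. For each $k$, one has shift $3^kG-G^{-k}$ and coin $x'_k$, and one has shift $3^kG$ and coin $y_k$. Write $[x]_k=\sum_{i\le k}x_iG^{-i}$. Apart from the moves in these $2n$ rounds, the final position is

$$u^*-[x']_n+G\sum_k3^k(x'_k+y_k). \tag{A.2}$$

Any given pair $(x',y)$ with $x'+y=\tau$ has probability $\omega_\tau=q^{|\tau|}(1-q)^{2n-|\tau|}\ge\omega$, where $|\tau|=\sum\tau_k$. Let $U^\tau$ be the tent with centre $G\sum3^k\tau_k$, half-width $G^{-n}/20$ and height $\omega/\omega_\tau$.

*Lower bound.* The player follows an optimal strategy of the maximizer, with $x_k=s_k$ at universal indices. For existential $k$ he moves by $x_kG^{-k}$ in round $t_k$, when he has seen all earlier universal coins. He makes no other move. His total cost is at most $n\rho\zeta\max(\kappa_0,\kappa_1)\le\omega\epsilon$, and $u^*=[x]_n$. By Eq. A.2, the outcomes with $x'=x$ give an expected final payoff $\omega W_\theta(x)\ge\omega\operatorname{val}(W_\theta)$.

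*Upper bound.* Fix an optimal strategy and ignore its costs. We have $|u^*|\le C+1/19$. By Eqs. A.1 and A.2, the tent $U^\tau$ can be reached only if $x'+y=\tau$ and

$$|u^*-[x']_n|\le G^{-n}/10. \tag{A.3}$$

At most one $x'$ satisfies Eq. A.3. Call it $x$ when it exists. Given the first $t_{n+1}$ rounds, the expected final payoff is at most $\omega W_\theta(x)$, and it is zero if $x$ does not exist.

Fix the coins of the first $t_{n+1}$ rounds other than the universal ones. We claim that for some sequence $s$ of universal coins this conditional payoff is at most $\omega\operatorname{val}(W_\theta)$. Each sequence has probability at least $q_*^n$, so the claim implies the upper bound.

Suppose the claim fails. Then $x=x(s)$ exists and $W_\theta(x(s))>\operatorname{val}(W_\theta)$ for every $s$. Let $u_k$ be the position just before the toss of round $t_{k+1}$. It depends only on $s_1,\dots,s_{k-1}$. Since $\sum_{i>k}G^{-i}\le G^{-k}/19$, Eqs. A.1 and A.3 give

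$$|u_k+s_kG^{-k}-[x(s)]_k|<G^{-k}/4. \tag{A.4}$$

Two values of $[x]_k$ differ by exactly $G^{-k}$ if only their last digits differ. They differ by more than $2G^{-k}$ if an earlier digit differs.

For existential $k$, Eq. A.4 therefore shows that $x_k(s)$ is determined by $s_1,\dots,s_{k-1}$. For universal $k$, compare two sequences that agree before $k$ and have $s_k=0$ and $s_k=1$. The second value of $[x]_k$ exceeds the first by an amount in $(G^{-k}/2,3G^{-k}/2)$, which forces $x_k(s)=s_k$ for both. Thus $s\mapsto x(s)$ is a strategy of the maximizer that guarantees more than $\operatorname{val}(W_\theta)$, a contradiction. □

## B Proof of proposition 4.2

We first work on the real line with the kernels

$$H_1(x,y)=|y-x|,\qquad H_2(x,y)=-x(y-x)^2.$$

Let $H_*$ be either of them. For $g$ defined on $Y$, write $Tg(x)=\operatorname{cav}_Y(H_*(x,\cdot)+g)(x)$.

The construction has a small rational parameter $\eta$. Throughout this appendix, $O(\cdot)$ hides a factor that is independent of $\eta$ and at most exponential in a fixed polynomial of the input length. We take $\eta$ below the reciprocal of such a factor.

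### B.1 A one-step expansion

Our sets $Y$ consist of isolated points, called *walls*, and of intervals $[z-\eta R,z+\eta R]$ around points $z$ called *nodes*. Walls, nodes and $R$ are $O(1)$.

We say that $g$ has *frame* $F$ and *profiles* $Z_z$ if $F$ is affine on each interval, $g=F$ at the walls, and

$$g(z+\eta v)=F(z+\eta v)+\eta^2Z_z(v),\qquad |v|\le R.$$

The coefficients of $F$ and the values of the $Z_z$ are $O(1)$. No regularity of $Z_z$ is assumed.

**Lemma B.1.** *Let $x$ be at distance at least $1/3$ from all walls and nodes, and let $y$ and $z$ be walls or nodes with $y<x<z$. Set $d=z-y$, $p_y=(z-x)/d$ and $p_z=(x-y)/d$. Consider the line through the graph of $H_*(x,\cdot)+F$ at $y$ and $z$. Assume that it is tangent to the graph at those of $y,z$ that are nodes, and that it lies at least $1$ above the graph at the other walls and nodes. Then, for $u=O(1)$,*

$$Tg(x+\eta u)=\alpha+\alpha'\eta u+\eta^2\Big(eu^2+\sum_tp_t\sup_{|v|\le R}\big[Z_t(v)-\nu v^2+\mu_tuv\big]\Big)+O(\eta^3).$$

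*The sum is over the nodes $t\in\{y,z\}$. The numbers $\alpha,\alpha'$ are explicit and independent of the profiles, and*

$$H_1:\ \ e=-2/d,\ \ \nu=0,\ \ \mu_y=\mu_z=2/d;\qquad H_2:\ \ e=3x-y-z,\ \ \nu=x,\ \ \mu_y=-\mu_z=d.$$

*Proof.* A two-point law that uses another wall or interval gives it weight at least $1/O(1)$. It loses at least that much against the line, up to $O(\eta)$, and so it is not optimal.

For the remaining laws, let $J(x,y,z)=p_yh(y)+p_zh(z)$, where $h=H_*(x,\cdot)+F$, and let $\varsigma=(h(z)-h(y))/d$. Then

$$J_y=p_y(h'(y)-\varsigma),\qquad J_z=p_z(h'(z)-\varsigma),\qquad J_x=\varsigma+\sum_{t\in\{y,z\}}p_t\,\partial_1H_*(x,t).$$

At a node $t$, tangency gives $J_t=0$ and $\partial_t\varsigma=0$. Hence $J_{yz}=0$ when both points are nodes, and

$$J_{tt}=p_t\,\partial_2^2H_*(x,t),\qquad J_{xt}=p_t\big(\partial_1\partial_2H_*(x,t)-\varsigma_x\big),\qquad J_{xx}=2\varsigma_x+\sum_{t\in\{y,z\}}p_t\,\partial_1^2H_*(x,t).$$

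Here $\varsigma_x=-2/d$ for $H_1$ and $\varsigma_x=4x-y-z$ for $H_2$. Substitution gives $J_{tt}/2=-p_t\nu$, $J_{xt}=p_t\mu_t$ and $J_{xx}/2=e$.

The third derivatives of $J$ are $O(1)$, and the weights of the profiles are $p_t+O(\eta)$. Taylor's formula gives the result, with $\alpha=J$ and $\alpha'=J_x$. □

We use two identities, both obtained by completing a square. First,

$$\sup_v\big[\chi(v)-\kappa v^2+(\mu u+2\kappa b)v\big]=\kappa\xi^2+M_\kappa\chi(\xi),\qquad \xi=\frac{\mu u}{2\kappa}+b. \tag{B.1}$$

Second, if $\chi'(v)=p'M_{\kappa'}\chi(a'v)$, then

$$M_\kappa\chi'(\xi)=p'M_{\kappa''}\chi(a'\xi),\qquad \frac1{\kappa''}=\frac1{\kappa'}+\frac{p'a'^2}{\kappa}. \tag{B.2}$$

### B.2 The backward induction

Let $m=2N+1$. The set $Y_m$ consists of two walls, and $g_m=f_m=0$. For $1\le i<m$ we prescribe below a set $Y_i$ and a frame that vanishes at its walls. There is one node at each even time-step, and there are two at each odd time-step before $m$. The node at time-step $0$ is the starting point $s_0$.

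Going backward, we choose rewards $f_i$ and functions $g_i$ with the prescribed frames such that

$$g_i=f_i+Tg_{i+1}+O(\eta^3).$$

On each interval, $f_i$ removes the known affine terms of $Tg_{i+1}$ and puts the frame in their place. At the walls $Tg_{i+1}$ is known: it is explicit for $i=2N$, and for $i<2N$ it vanishes because the walls are end points of the convex hull of $Y_{i+1}$.

The rewards add two more terms to the profiles. At time-step $2N$ they add the function $\chi_N$ defined below. At time-step $2j-1$ they add a linear function to the profile of one node, called branch 1. By Eq. B.1 this produces any desired shift $b$, at the cost of a known affine term. We choose $b$ so that the total shift in Eq. B.3 below is $a^jb_j$.

We show that the profile at time-step $2j$ is $Q_jv^2+\chi_j(v)$, where

$$\chi_{j-1}(u)=p_0M_{\hat\kappa_0\lambda^{j-1}}\chi_j(au)+p_1M_{\hat\kappa_1\lambda^{j-1}}\chi_j(au+a^jb_j) \tag{B.3}$$

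for constants $a,\lambda,p_0,p_1,\hat\kappa_0,\hat\kappa_1$. Set $p=p_0+p_1$ and $\chi_N(v)=p^{-N}U_N(v/a^N)$. Then Eq. B.3 gives $\chi_j(v)=p^{-j}U_j(v/a^j)$, where $U_j$ follows Eq. 4.1 with

$$q=p_1/p,\qquad \kappa_s=\hat\kappa_s/\lambda,\qquad \rho=\lambda pa^2.$$

For $\chi\ge0$, the supremum defining $M_\kappa\chi(\xi)$ is attained within $(\sup\chi/\kappa)^{1/2}$ of $\xi$. We can therefore choose radii $0=R_0\le R_1\le\dots\le R_{2N}=O(1)$ in turn, so that the restrictions $|v|\le R_i$ affect none of the suprema below.

**The kernel $H_1$.** Let $A=(7-\sqrt{17})/16$ and $B=(9-\sqrt{17})/16$. They satisfy

$$B=1-\frac1{8A},\qquad A=1-\frac1{4B}.$$

Take $s_0=0$ and $Q_j=-A$.

| Time-step | Walls | Nodes | Frame on the intervals |
|---|---|---|---|
| $2j-1$ | $\pm2$ | $\pm1$ | $3-\lvert y\rvert$ |
| $2j$ | $\pm2$ | $0$ | $2$ |
| $m$ | $\pm1/A$ | none | |

We have $1/A>2$, and the last step gives $e=-A=Q_N$.

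From $x=-1$, the line $y+3$ passes through the graph at the wall $-2$, is tangent at $0$, and lies $2$ above the graph at the wall $2$. The case $x=1$ is symmetric. Lemma B.1 and Eq. B.1 give both nodes $\pm1$ the profile

$$-Bu^2+\tfrac12M_A\chi_j\big(u/(2A)\big).$$

From $x=0$, the graph has constant height $3$ near $\pm1$ and height $2$ at the walls. The lemma applies to the pair $\pm1$ and gives the quadratic coefficient $-1+1/(4B)=-A$. Take the node $1$ as branch 1. By Eq. B.2, Eq. B.3 holds with

$$a=\frac1{4AB}=\frac{5+\sqrt{17}}2,\qquad \lambda=1,\qquad p_0=p_1=\frac14,\qquad \hat\kappa_0=\hat\kappa_1=\frac{2A}{2+a}.$$

Thus $\rho=a^2/2>1$.

**The kernel $H_2$.** Let $\lambda=(61+\sqrt{4777})/33\in(3.9,4)$, which is a root of $33\lambda^2-122\lambda-32$. Take $s_0=1$ and $Q_j=-\lambda^{j-1}/2$. Write $r=\lambda^{j-1}$ for the node at time-step $2j-2$.

| Time-step | Walls | Nodes | Frame on the intervals |
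|---|---|---|---|
| $2j-1$ | $0$ | $r/3,\ \lambda r$ | tangent to $r(y-r)^2$ at the node |
| $2j$ | $0$ | $\lambda r$ | $F=-\lambda^2r^3/3$ |
| $m$ | $0,\ (3+\frac1{2\lambda})\lambda^N$ | none | |

The last step gives $e=-\lambda^{N-1}/2=Q_N$.

*From the node $r/3$, which is branch 1.* The tangent to $H_2(r/3,\cdot)+F$ at $\lambda r$ takes at $0$ the value

$$H_2(r/3,0)+F+(r/3)(\lambda r)^2=H_2(r/3,0).$$

So the lemma applies to the pair $(0,\lambda r)$. The node has weight $1/(3\lambda)$, and $\kappa=r/3-Q_j=5r/6$ in Eq. B.1. The resulting profile is

$$r\Big(1-\frac{9\lambda}{10}\Big)u^2+\frac1{3\lambda}M_{5r/6}\chi_j\Big(-\frac{3\lambda u}5\Big).$$

*From the node $\lambda r$.* Here the stock essentially stays where it is, and we argue directly. For $x=\lambda r+\eta u$, define $\tilde\chi$ by

$$Tg_{2j}(x)=F+\eta^2\big(Q_ju^2+\tilde\chi(u)\big).$$

Staying at $x$ shows that $\tilde\chi\ge\chi_j$. Let $\kappa=3r/2$. For $\xi=O(1)$, consider the quadratic polynomial

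$$\Theta(\lambda r+\eta v)=F+\eta^2\big(Q_jv^2+M_\kappa\chi_j(\xi)+\kappa(v-\xi)^2\big).$$

It dominates $g_{2j}$ on the interval, by the definition of $M_\kappa$. Its leading coefficient is $r$, so $\Theta(0)=2\lambda^2r^3/3+O(\eta)>0$ and it also dominates $g_{2j}$ at the wall. Since $r<x$, the function $H_2(x,\cdot)+\Theta$ is concave. Hence $Tg_{2j}(x)\le\Theta(x)$, that is,

$$\chi_j(u)\le\tilde\chi(u)\le M_\kappa\chi_j(\xi)+\kappa(u-\xi)^2.$$

Therefore $\tilde\chi=O(1)$, and for every $\xi$ that arises in the next paragraph,

$$\sup_{|u|\le R_{2j-1}}\big[\tilde\chi(u)-\kappa(u-\xi)^2\big]=M_\kappa\chi_j(\xi).$$

So $\tilde\chi$ can be replaced by $\chi_j$ there.

*From the node $r$.* The graph of $H_2(r,\cdot)$ plus the frame has height $0$ and slope $0$ at both nodes, and height $-r^3\le-1$ at the wall. The lemma applies with $d=(\lambda-1/3)r$. In Eq. B.1 we have $\kappa=9\lambda r/10$ for the node $r/3$, and $\kappa=3r/2$ for the node $\lambda r$.

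The arguments of the envelopes of $\chi_j$ along the two branches are $u$ times

$$\frac{d}{9\lambda r/5}\cdot\Big(-\frac{3\lambda}5\Big)\qquad\text{and}\qquad-\frac d{3r}.$$

Both factors equal $a=-(3\lambda-1)/9$. The new quadratic coefficient is

$$r\Big(\frac83-\lambda+\frac{(3\lambda-1)(7\lambda-5)}{54\lambda}\Big)=-\frac r{2\lambda}=Q_{j-1},$$

by the equation for $\lambda$. By Eq. B.2, Eq. B.3 holds with

$$p_0=\frac2{3\lambda-1},\qquad p_1=\frac{\lambda-1}{\lambda(3\lambda-1)},\qquad \hat\kappa_0=\frac32,\qquad \hat\kappa_1=\frac34.$$

Thus $p=1/\lambda$ and $\rho=a^2>1$.

In both constructions, each $Y_i$ lies in the convex hull of the next. Since $T$ is monotone and commutes with the addition of constants, the errors of the $m$ steps add up. So, over martingales $(s_i)$ started at $s_0$ with $s_i\in Y_i$,

$$\sup E\sum_{i=1}^m\big(H_*(s_{i-1},s_i)+f_i(s_i)\big)=\alpha+\eta^2U_0(0)+O(\eta^3), \tag{B.4}$$

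where $\alpha\in\mathbb F$ is explicit. The rewards are piecewise linear with data in $\mathbb F$, and $U_N$ enters only through the term $\eta^2\chi_N$ of $f_{2N}$. Fix $\eta$, of polynomial length, so that the error is at most $\eta^2\epsilon/3$.

### B.3 Passing to the four derivatives

Set $S_i=1+X_i$ with $X_i=\sigma(s_i-s_0)$, where $\sigma$ is a small rational. The following estimates are uniform over the martingales in Eq. B.4.

For the ratchet and the cliquet take $\sigma>0$. A martingale increment satisfies $E(\Delta^+)=E|\Delta|/2$, so

$$E(\psi)=\frac\sigma2\,E\sum_iH_1(s_{i-1},s_i)+O(\sigma^2).$$

For the variance swap, let $\Delta_i=X_i-X_{i-1}$. Then

$$\ln^2(S_i/S_{i-1})=\Delta_i^2-2X_{i-1}\Delta_i^2-\Delta_i^3+O(\sigma^4).$$

The increment of $X^2-X^3$ has the same expectation as $\Delta_i^2-3X_{i-1}\Delta_i^2-\Delta_i^3$. Hence

$$E\sum_i\ln^2(S_i/S_{i-1})=E\big(X_m^2-X_m^3-\sigma s_0X_m^2\big)-\sigma^3E\sum_iH_2(s_{i-1},s_i)+O(\sigma^4).$$

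Since $X_m$ takes two values, a piecewise linear reward at time-step $m$ cancels the first term. Take $\sigma<0$ for the variance swap and $\sigma>0$ for its negative.

Multiply the rewards of Eq. B.4 by $\sigma/2$ for $H_1$ and by $|\sigma|^3$ for $H_2$. Let $w$ be $\eta^2$ times this factor. Choose $\sigma$, of polynomial length, so that the stock stays in the interior of $D$ and the error above is at most $w\epsilon/3$.

Extend the rewards to $D$ by interpolating linearly between the components of their domains and by constants outside. Remove the constraints by proposition 2.1. This gives continuous piecewise linear rewards on $D$ with data in $\mathbb F$. Approximate them uniformly by rational ones, and approximate the additive constant by a rational, with total error at most $w\epsilon/3$. Writing the rewards as calls plus affine functions gives $\phi$, $\beta$ and $\gamma$. Each time-step needs a bounded number of calls, apart from those at the kinks of $\chi_N$.

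If $U_N=\sum\theta_\tau U^\tau$, the radii, $\eta$, $\sigma$ and the penalties can be chosen uniformly in $\theta$. The rewards are then affine in $\theta$, and they remain so when each of their coefficient functions is approximated separately. □
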